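# A short proof of corrected convergence theorems for Bregman forward-backward iterations in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Promkam, Cholamjiak and Sunthrayuth stated weak and strong convergence theorems for forward-backward iterations whose forward operator is Bregman inverse strongly monotone. An example in $\mathbb R^4$ shows that, as stated, both theorems fail for every step size. We give a short proof of both conclusions after replacing Bregman inverse strong monotonicity by either of two hypotheses. The first is a three-point inequality linking the forward operator to the step size. The second is the property of the forward-backward map on which the original proof relies. All other assumptions are unchanged. The proof uses neither uniform Fréchet differentiability nor an auxiliary lemma on real sequences.

*Keywords:* maximal monotone operator; Bregman distance; forward-backward splitting; Halpern iteration

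*MSC 2020:* 47H05, 47H09, 47J25

## 1. Introduction

Let $E$ be a real reflexive Banach space, $A\colon E\to E^*$ a mapping and $B\colon E\multimap E^*$ a maximal monotone operator. We consider the problem of finding $z\in E$ with

$$0\in(A+B)z, \tag{1.1}$$

and write $Z$ for its solution set.

In Hilbert spaces, the classical approach is forward-backward splitting [8], [12]. Takahashi, Wong and Yao [18] obtained strong convergence by adding a Halpern step. Kimura and Nakajo [7] treated 2-uniformly convex and uniformly smooth spaces. In a general reflexive space one fixes a Legendre function $f$ and a step size $\lambda>0$, and uses the map

$$T=\operatorname{Res}^f_{\lambda B}\circ A^f_\lambda=(\nabla f+\lambda B)^{-1}\circ(\nabla f-\lambda A).$$

Bùi and Combettes [4] studied the weak convergence of its iterates under a three-point condition on $A$.

In 2022, Tang, Promkam, Cholamjiak and Sunthrayuth [19] considered the scheme

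$$\begin{cases}y_n=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(Tx_n)\big),\\ x_{n+1}=\nabla f^*\big(\beta_n\nabla f(x_n)+(1-\beta_n)\nabla f(y_n)\big),\end{cases} \tag{1.2}$$

where $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$. Their main result [19, Theorem 3.7] asserts strong convergence to the Bregman projection of $u$ onto $Z\neq\emptyset$, for every Bregman inverse strongly monotone $A$ and every $\lambda>0$. Their Theorem 3.3 asserts weak convergence when $\alpha_n=0$ and $\nabla f$ is weakly sequentially continuous.

The closest earlier results are those of Suantai, Cho and Cholamjiak [17] and Zhu and Chang [20] on Bregman strongly nonexpansive maps. Pischke and Kohlenbach [13] give quantitative versions. These papers assume that $f$ is uniformly Fréchet differentiable on bounded sets. The proof in [19] also uses this property, although it is not among the hypotheses there.

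The usual proof has four ingredients:

- a subgradient inequality for an auxiliary function $V_f$;
- the variational characterization of the Bregman projection;
- uniform continuity of $\nabla f$ and $\nabla f^*$ on bounded sets;
- a lemma on real sequences, such as those of [9], [16], [6].

**Question.** Can the theorem of [19] be proved without these tools?

As printed, it cannot be proved at all, because **it is false** (Example 5.1). The error lies in [19, Lemma 2.6], quoted there from [10], which says that $T$ is Bregman strongly nonexpansive. We therefore change the hypothesis on $A$ and $\lambda$, and no other.

We prove both theorems, without any of the four tools, under either alternative of Assumption 3.1(iii). Alternative (a) is an explicit inequality for $A$ and $\lambda$, from which we derive all that is needed. Alternative (b) is the conclusion of [19, Lemma 2.6(ii)], so every instance in which the argument of [19] is valid is covered. The idea is to use an exact identity for the averaging step. It makes the error term equal to $D_f(z,u)-D_f(x_{n+1},u)$, which is controlled by weak lower semicontinuity and the minimality of the projection $z$.

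Section 2 contains the preliminaries and Section 3 the convergence theorems. Applications are given in Section 4 and the counterexample in Section 5.

## 2. Preliminaries

As in [19], $f\colon E\to\mathbb R$ is a strongly coercive, Fréchet differentiable Legendre function which is bounded and totally convex on bounded sets. We write

$$D(y,x)=D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle\geqslant0 .$$

Strong coercivity means that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Total convexity on bounded sets means that

$$v_f(X,\varepsilon):=\inf\{D(y,x): x\in X,\ \|y-x\|=\varepsilon\}>0$$

for every nonempty bounded set $X$ and every $\varepsilon>0$.

The function $D(\cdot,u)$ is convex and continuous, hence weakly lower semicontinuous. Its unique minimizer on a nonempty closed convex set $C$ is the Bregman projection $P^f_C(u)$.

The gradient $\nabla f\colon E\to E^*$ is a strictly monotone bijection with inverse $\nabla f^*$ [2, Theorem 5.10], and $\operatorname{ran}(\nabla f+\lambda B)=E^*$ [3, Corollary 2.4]. Thus $T\colon E\to E$ is well defined, and

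$$v=Tx\iff \nabla f(x)-\nabla f(v)-\lambda Ax\in\lambda Bv. \tag{2.1}$$

In particular, its fixed point set $F(T)$ equals $Z$.

The mapping $A$ is *Bregman inverse strongly monotone* if

$$\langle \nabla f^*(\nabla f(x)-Ax)-\nabla f^*(\nabla f(y)-Ay),\,Ax-Ay\rangle\geqslant0\quad\forall\,x,y\in E. \tag{2.2}$$

The range condition in the definition of [19] is automatic here, since $\nabla f$ is onto.

Let $\widehat F(T)$ be the set of weak limits of sequences $\{w_n\}$ with $\|w_n-Tw_n\|\to0$. The map $T$ is *Bregman strongly nonexpansive* (BSNE) if $\widehat F(T)\ne\emptyset$ and, for each $z\in\widehat F(T)$:

- $D(z,Tx)\leqslant D(z,x)$ for all $x\in E$;
- if $\{w_n\}$ is bounded and $D(z,w_n)-D(z,Tw_n)\to0$, then $D(w_n,Tw_n)\to0$.

The definition of $D$ gives

$$D(y,w)-D(x,w)=f(y)-f(x)-\langle y-x,\nabla f(w)\rangle. \tag{2.3}$$

The right side is affine in $\nabla f(w)$ and equals $D(y,x)$ when $w=x$. Two known identities follow (cf. [5], [1]). First,

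$$\langle x-y,\nabla f(w)-\nabla f(x)\rangle=D(y,w)-D(y,x)-D(x,w). \tag{2.4}$$

Second, if $\nabla f(x)=\sum_i c_i\nabla f(w_i)$ is a finite sum with $\sum_i c_i=1$, then

$$D(y,x)=\sum_i c_i\big[D(y,w_i)-D(x,w_i)\big]. \tag{2.5}$$

The next lemma is standard. We include its proof for completeness.

**Lemma 2.1.**

(i) *If $\{D(z,w_n)\}$ is bounded for some $z\in E$, then $\{w_n\}$ is bounded, and so is $\{D(y,w_n)\}$ for each $y\in E$.*

(ii) *If $\{w_n\}$ is bounded and $D(v_n,w_n)\to0$, then $\|v_n-w_n\|\to0$.*

*Proof.* (i) By (2.3), $\langle h,\nabla f(w_n)\rangle\leqslant D(z,w_n)+f(z+h)-f(z)$. Taking the supremum over $\|h\|\leqslant1$ gives $M:=\sup_n\|\nabla f(w_n)\|<\infty$. Hence $\{D(y,w_n)\}$ is bounded by (2.3). Also $f(w_n)\leqslant f(z)+M\|w_n-z\|$, so $\{w_n\}$ is bounded by strong coercivity.

(ii) The function $D(\cdot,w_n)$ is convex and vanishes at $w_n$. So $\|v_n-w_n\|\geqslant\varepsilon$ implies $D(v_n,w_n)\geqslant v_f(X,\varepsilon)>0$, where $X=\{w_k:k\geqslant1\}$. $\square$

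The following condition is that of [4, Proposition 2.1(i)], imposed for all $y$ rather than only for $y\in Z$. The estimate (2.7) adapts a computation in [4, Proposition 2.5].

**Lemma 2.2.** *Suppose that, for some $\kappa\in[0,1)$,*

$$\lambda\langle y-v,Ax-Ay\rangle\leqslant\kappa D(v,x)\quad\forall\,x,y,v\in E. \tag{2.6}$$

*Then $A+B$ is maximal monotone, and for all $x,y\in E$ and $y^*\in(A+B)y$,*

$$\lambda\langle Tx-y,y^*\rangle+(1-\kappa)D(Tx,x)\leqslant D(y,x)-D(y,Tx). \tag{2.7}$$

*Proof.* Put $v=Tx$. Since $y^*-Ay\in By$, (2.1) and the monotonicity of $B$ give

$$\lambda\langle v-y,y^*\rangle\leqslant\langle v-y,\nabla f(x)-\nabla f(v)\rangle+\lambda\langle y-v,Ax-Ay\rangle .$$

Applying (2.4) and (2.6) to the two terms on the right yields (2.7).

Taking $v=x$ in (2.6) shows that $A$ is monotone. Taking $v=y-\varepsilon h$, with $\varepsilon=\|y-x\|>0$ and $\|h\|=1$, gives

$$\lambda\|Ax-Ay\|\leqslant\varepsilon^{-1}\sup_{\|v-x\|\leqslant2\varepsilon}D(v,x).$$

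The right side tends to $0$ as $y\to x$, because $f$ is Fréchet differentiable at $x$. So $A$ is monotone, continuous and everywhere defined, hence maximal monotone. In a reflexive space, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [14, Theorem 1]. This applies to $A+B$. $\square$

## 3. Main results

**Assumption 3.1.**

(i) *$E$ is a real reflexive Banach space and $f$ is as in Section 2.*

(ii) *$A\colon E\to E^*$ is a mapping, $B\colon E\multimap E^*$ is maximal monotone, $\lambda>0$, and $Z=(A+B)^{-1}0\neq\emptyset$.*

(iii) *At least one of the following holds:*

- (a) *inequality (2.6) holds for some $\kappa\in[0,1)$;*
- (b) *$T$ is BSNE and $\widehat F(T)=F(T)$.*

In both cases every $z\in Z$ satisfies $D(z,Tx)\leqslant D(z,x)$ for all $x$. In case (a) this is (2.7) with $y^*=0$. Conversely, a point $z$ with this property lies in $Z$, as one sees by taking $x=z$. Since $D(z,Tx)-D(z,x)$ is continuous and affine in $z$, the set $Z$ is closed and convex.

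Both algorithms below have the form

$$\nabla f(x_{n+1})=\delta_n\nabla f(u)+\beta_n\nabla f(x_n)+\gamma_n\nabla f(v_n),\qquad v_n=Tx_n, \tag{3.1}$$

with nonnegative weights satisfying

$$\delta_n+\beta_n+\gamma_n=1,\qquad\delta_n\to0,\qquad\gamma:=\liminf_{n\to\infty}\gamma_n>0 .$$

Apply (2.5) and drop the term $-\beta_nD(x_{n+1},x_n)$. For every $y\in E$ we obtain

$$\begin{aligned}D(y,x_{n+1})\leqslant{}&\delta_n\big[D(y,u)-D(x_{n+1},u)\big]+\beta_nD(y,x_n)\\&+\gamma_n\big[D(y,v_n)-D(x_{n+1},v_n)\big].\end{aligned} \tag{3.2}$$

Fix $z\in Z$ and put

$$s_n=D(z,x_n),\qquad t_n=D(z,u)-D(x_n,u),\qquad r_n=\big[s_n-D(z,v_n)\big]+D(x_{n+1},v_n).$$

Both summands of $r_n$ are nonnegative. For $y=z$, inequality (3.2) reads

$$s_{n+1}+\gamma_nr_n\leqslant(1-\delta_n)s_n+\delta_nt_{n+1}. \tag{3.3}$$

Since $t_n\leqslant D(z,u)$, induction gives $D(z,v_n)\leqslant s_n\leqslant\max\{s_1,D(z,u)\}$. By Lemma 2.1(i), the sequences $\{x_n\}$, $\{v_n\}$ and $\{D(y,x_n)\}$ are bounded, for every $y\in E$. Put $\ell=\limsup_n s_n$.

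**Lemma 3.2.** *Under Assumption 3.1, if $s_{n_k}\to\ell$ and $x_{n_k}\rightharpoonup p$, then $p\in Z$.*

*Proof.* Put $m_k=n_k-1$. By (3.3),

$$s_{n_k}+\gamma_{m_k}r_{m_k}\leqslant s_{m_k}+\delta_{m_k}D(z,u).$$

The upper limit of the right side is at most $\ell$. Hence $s_{m_k}\to\ell$ and $r_{m_k}\to0$. Lemma 2.1(ii), applied to the second summand of $r_{m_k}$, gives $\|x_{n_k}-v_{m_k}\|\to0$. The first summand gives $\|v_{m_k}-x_{m_k}\|\to0$, by Lemma 2.1(ii) together with (2.7) in case (a) or the BSNE property in case (b). Thus $v_{m_k}\rightharpoonup p$ and $x_{m_k}\rightharpoonup p$. In case (b) we conclude that $p\in\widehat F(T)=Z$.

In case (a), note that $\{m_k\}$ again satisfies the hypothesis of the lemma. Repeating the argument gives $v_{n_k-j}\rightharpoonup p$ for each fixed $j\geqslant1$. Let $y^*\in(A+B)y$. By (3.2) and (2.7),

$$\lambda\gamma_n\langle v_n-y,y^*\rangle\leqslant D(y,x_n)-D(y,x_{n+1})+\delta_nD(y,u).$$

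Suppose that $\langle p-y,y^*\rangle>0$. Summing over $n_k-N\leqslant n<n_k$ and letting $k\to\infty$, we get

$$N\lambda\gamma\langle p-y,y^*\rangle\leqslant\sup_nD(y,x_n)<\infty$$

for every $N$, which is impossible. So $\langle p-y,0-y^*\rangle\geqslant0$ on the whole graph of $A+B$, and maximality gives $0\in(A+B)p$. $\square$

### 3.1. Weak convergence theorem

**Algorithm 3.3.** *Given $x_1\in E$ and $\{\beta_n\}\subset[0,1)$, put*

$$x_{n+1}=\nabla f^*\big(\beta_n\nabla f(x_n)+(1-\beta_n)\nabla f(Tx_n)\big).$$

**Theorem 3.4.** *Let Assumption 3.1 hold, let $\limsup\beta_n<1$, and let $\nabla f$ be weakly sequentially continuous. Then the sequence generated by Algorithm 3.3 converges weakly to a point of $Z$.*

*Proof.* This is (3.1) with $\delta_n=0$. By (3.3), $\{D(z,x_n)\}$ is nonincreasing, hence convergent, for each $z\in Z$. By Lemma 3.2, every weak cluster point of the bounded sequence $\{x_n\}$ lies in $Z$.

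We finish with Opial's argument [11]. If $p$ and $q$ are weak cluster points, then $\langle p-q,\nabla f(x_n)\rangle$ converges by (2.3). Passing to the two subsequences gives $\langle p-q,\nabla f(p)-\nabla f(q)\rangle=0$, so $p=q$. $\square$

### 3.2. Strong convergence theorem

**Algorithm 3.5.** *Given $u,x_1\in E$, $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset[0,1)$, define $\{x_n\}$ by (1.2).*

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n<1$. Then the sequence generated by Algorithm 3.5 converges strongly to $z=P^f_Z(u)$.*

*Proof.* This is (3.1) with $\delta_n=(1-\beta_n)\alpha_n$ and $\gamma_n=(1-\beta_n)(1-\alpha_n)$. In particular, $\sum\delta_n=\infty$.

Suppose that $\min\{s_n,t_n\}\leqslant\theta$ for all large $n$. Then, for all large $n$,

$$(s_{n+1}-\theta)^+\leqslant(1-\delta_n)(s_n-\theta)^+ .$$

Indeed, this is trivial if $s_{n+1}\leqslant\theta$, and it follows from (3.3) if $t_{n+1}\leqslant\theta$. Since $\sum\delta_n=\infty$, we get $\ell\leqslant\theta$. Consequently, $\limsup_n\min\{s_n,t_n\}=\ell$.

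We can therefore choose a subsequence with $s_{n_k}\to\ell$, $\liminf_k t_{n_k}\geqslant\ell$ and, by reflexivity, $x_{n_k}\rightharpoonup p$. Lemma 3.2 gives $p\in Z$. Since $D(\cdot,u)$ is weakly lower semicontinuous and $z$ minimizes it on $Z$,

$$\ell\leqslant\liminf_{k\to\infty}t_{n_k}\leqslant D(z,u)-D(p,u)\leqslant0 .$$

Thus $D(z,x_n)\to0$, and $x_n\to z$ by Lemma 2.1(ii). $\square$

**Remark 3.7.** (1) In case (b), for uniformly Fréchet differentiable $f$, the conclusion of Theorem 3.6 is essentially known [17], [20], [19]. The contribution in that case is the proof, which needs neither Lemma 2.2 nor the second paragraph of the proof of Lemma 3.2.

(2) Working along a well-chosen subsequence goes back to Maingé [9]; see also [16], [6]. The summation in Lemma 3.2 is a finite-window form of the ergodic argument for monotone operators (cf. Passty [12]). It is what allows case (a) to be handled without uniform continuity of $\nabla f$.

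## 4. Some applications

Throughout this section, $E$ and $f$ are as in Section 2. We first record when (2.6) holds; compare [4, Proposition 2.1].

**Proposition 4.1.** *Assumption 3.1(iii)(a) holds in each of the following cases.*

(i) *$A=0$ and $\lambda>0$.*

(ii) *For some $\sigma,\mu>0$ and all $x,y\in E$,*
$$D(y,x)\geqslant\tfrac\sigma2\|y-x\|^2,\qquad\langle x-y,Ax-Ay\rangle\geqslant\mu\|Ax-Ay\|^2,$$
*and $\lambda<2\sigma\mu$.*

(iii) *$A=\nabla h$, where $h\colon E\to\mathbb R$ is convex and Gâteaux differentiable, $D_h\leqslant LD_f$ for some $L>0$, and $\lambda L<1$.*

*Proof.* Case (i) is clear. In case (ii), put $a=\|Ax-Ay\|$. Then

$$\langle y-v,Ax-Ay\rangle\leqslant\|x-v\|\,a-\mu a^2\leqslant\frac{\|x-v\|^2}{4\mu}\leqslant\frac{D(v,x)}{2\sigma\mu}.$$

In case (iii), identity (2.4) for $h$ gives

$$\langle y-v,Ax-Ay\rangle=D_h(v,x)-D_h(v,y)-D_h(y,x)\leqslant LD(v,x).\qquad\square$$

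In a Hilbert space with $f=\frac12\|\cdot\|^2$, condition (2.2) is case (ii) with $\sigma=\mu=1$. So the theorems of [19] hold there for $\lambda<2$. The constant $2$ cannot be increased: for $E=\mathbb R$, $A=I$ and $B=0$ we have $Tx=(1-\lambda)x$, and both algorithms diverge for $\lambda>2$, $\beta_n=0$, $u=0$, $x_1=1$. The numerical example of [19] falls under (ii) when $\lambda<8$.

### 4.1. Variational inequality problem

Let $C\subset E$ be nonempty, closed and convex, and let $B=N_C$ be its normal cone. Then $T=P_C^f\circ A^f_\lambda$ and

$$Z=\{z\in C:\langle x-z,Az\rangle\geqslant0\ \ \forall\,x\in C\}.$$

If $Z\ne\emptyset$ and (2.6) holds with $\kappa<1$, Theorems 3.4 and 3.6 apply. They give corrected forms of [19, Theorems 4.2 and 4.3].

### 4.2. Equilibrium problem

Let $C$ be as above and let $G\colon C\times C\to\mathbb R$. Assume that, for all $x,y,w\in C$:

- $G(x,x)=0$ and $G(x,y)+G(y,x)\leqslant0$;
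- $\limsup_{t\downarrow0}G(tw+(1-t)x,y)\leqslant G(x,y)$;
- $G(x,\cdot)$ is convex and lower semicontinuous.

Put $Bx=\{x^*:G(x,y)\geqslant\langle y-x,x^*\rangle\ \forall\,y\in C\}$ for $x\in C$, and $Bx=\emptyset$ otherwise. By [15, Proposition 4.2], $B$ is maximal monotone and its resolvent is that of $G$. Its zeros are the points $z\in C$ with $G(z,\cdot)\geqslant0$ on $C$. If such a point exists, Theorems 3.4 and 3.6 apply with $A=0$ and every $\lambda>0$. Thus the conclusions of [19, Theorems 4.7 and 4.8] need no additional hypothesis.

## 5. A counterexample

We now show that (2.2) cannot replace Assumption 3.1(iii), however small $\lambda$ is.

**Example 5.1.** Regard $E=\mathbb C^2$ as the Euclidean space $\mathbb R^4$. Let $\varphi(t)=t^2/2$ for $t\geqslant0$ and $\varphi(t)=3t^2/2$ for $t\leqslant0$. Put

$$g(\xi)=\varphi(\operatorname{Re}\xi)+\varphi(\operatorname{Im}\xi),\qquad f(\xi,\eta)=g(\xi)+g(\eta).$$

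The function $f$ is strongly convex with Lipschitz gradient. It therefore has all the properties required in [19], including those for weak convergence. Define

$$A(\xi,\eta)=(c+d,\,c-d),\qquad d=\tfrac12\big(\nabla g(\xi)-\nabla g(\eta)\big),\qquad c=-\frac6{3-i}.$$

The two coordinates of $\nabla f(x)-Ax$ are equal, and hence so are those of $\nabla f^*(\nabla f(x)-Ax)$. The two coordinates of $Ax-Ay$ are opposite. So (2.2) holds with equality.

Let $B=N_K$, where

$$K=\{e(p):p\in\mathbb C,\ |p|\leqslant1\},\qquad e(p)=\big(3+3i+(2+i)p,\ -1-i+p\big).$$

On $K$, the real and imaginary parts of $\xi$ are positive and those of $\eta$ are nonpositive. Thus $\nabla f(\xi,\eta)=(\xi,3\eta)$ on $K$, and

$$D(e(q),e(p))=4|q-p|^2 .$$

At $e(p)$ we have $d=3+3i+\frac12(i-1)p$. Therefore

$$\langle e(q)-e(0),Ae(p)\rangle=\operatorname{Re}\big(\bar q\,[(3-i)c+(1-i)d]\big)=\operatorname{Re}(\bar q\,ip).$$

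Let $\lambda>0$ be arbitrary. By (2.1), $Tx$ minimizes $\lambda\langle\cdot,Ax\rangle+D(\cdot,x)$ over $K$. For $x=e(p)$, this means minimizing $\lambda\operatorname{Re}(\bar q\,ip)+4|q-p|^2$ over $|q|\leqslant1$. Completing the square gives

$$Te(p)=e\Big(\frac{\omega p}{\max\{1,|\omega p|\}}\Big),\qquad\omega=1-\frac{i\lambda}8 .$$

Since $T$ maps into $K$ and $\omega$ is not real, $Z=F(T)=\{e(0)\}$. Since $|\omega|>1$, we have

$$D(e(0),Te(p))>D(e(0),e(p))\qquad\text{for }0<|p|<1 .$$

This contradicts both parts of [19, Lemma 2.6].

Now run either algorithm with any admissible parameters, $u=e(0)$ and $x_1=e(1)$. Since $\nabla f$ is affine on $K$, (3.1) gives $x_n=e(p_n)$, where

$$p_{n+1}=\Big(\beta_n+\frac{\gamma_n\omega}{\max\{1,|\omega p_n|\}}\Big)p_n .$$

The factor has nonzero imaginary part, so $p_n\neq0$ for all $n$. If $p_n\to0$, then for all large $n$

$$\frac{|p_{n+1}|^2}{|p_n|^2}=(1-\delta_n)^2+\frac{\gamma_n^2\lambda^2}{64}>1,$$

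which is a contradiction. Hence $\{x_n\}$ does not converge to the unique solution of (1.1). Theorems 3.3 and 3.7 of [19], and also its Theorems 4.2 and 4.3, fail for these data for every $\lambda>0$.

## 6. Conclusions

Bregman inverse strong monotonicity of $A$ does not guarantee convergence of the two algorithms of [19], whatever the step size. Their stated conclusions do hold under the three-point inequality (2.6) with $\kappa<1$, and also whenever $T$ is BSNE with $\widehat F(T)=F(T)$. We do not claim that either condition is necessary. In both cases, the weak and the strong theorem follow from identity (2.5) and one lemma on weak cluster points.
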